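# Path-Following with Several Search Directions for Second-Order Cone Optimization: Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The small-update method of Bai, Wang and Roos solves a problem with $N$ second-order cones in $O(\sqrt N L)$ iterations, where $L=\log\frac N\epsilon$, whatever the dimensions of the cones. We study how far this can be lowered if the barrier function stays below a fixed threshold, but each step may follow any curve in an affine subspace of dimension $D$. For fixed $D$, large $N$ and cones of dimension at most $d$, $d\ge3$, the least possible number of steps has worst-case order
$$N^{1/(D+1)}L+\min\{\sqrt N L,\ d^{\Theta(N)}\}.$$
So the factor $\sqrt N$ cannot be improved independently of the dimensions. On each fixed problem it can eventually be replaced by $N^{1/(D+1)}$, and this exponent is exact. The upper bound proves that the steps exist and does not include the cost of finding them.

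**Keywords:** second-order conic optimization, interior-point methods, central path, higher-order methods, lower bounds.

**AMS Subject Classification:** 90C25, 90C51, 90C60

## 1 Introduction

A second-order conic optimization (SOCO) problem and its dual can be written as
$$(P)\quad\min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$
Here $\mathcal K=\mathcal K^1\times\dots\times\mathcal K^N\subseteq\mathbf R^n$ and $\mathcal K^j=\{x\in\mathbf R^{n_j}:x_1\ge\|x_{2:n_j}\|\}$, which is a half-line if $n_j=1$. Throughout, $A$ has full row rank and both problems are strictly feasible. The latter is the interior-point condition (IPC).

Bai, Wang and Roos [4] analyzed interior-point methods (IPMs) whose barrier function $\Psi$ is generated by the kernel
$$\psi(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{-q}-1}{q},\qquad p\in[0,1],\ q>0 .$$
For fixed $q\ge1-p$, their small-update method keeps $\Psi$ bounded by a constant and needs $O(\sqrt NL)$ iterations, where $L=\log(N/\epsilon)$. The dimensions $n_j$ do not enter this bound. One may hope to improve it by another kernel, symmetrization scheme or step size. One may also combine several directions in a step, as power series methods [12] and corrector methods [8, 10] do.

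The closest lower bounds concern linear optimization (LO). Todd and Ye [18] proved a bound of order $N^{1/3}$ for a class of long-step methods. Deza, Nematollahi and Terlaky [7] bent the central path by repeating constraints. In this way Mut and Terlaky [14] showed that a predictor-corrector method can need $N^{1/2-\varepsilon}$ iterations to reduce the barrier parameter by a constant factor. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed paths that require exponentially many segments; see also [3, 9]. On the other hand, $2^{O(N)}$ steps always suffice in LO, however small $\epsilon$ is [2]. Hence LO examples cannot show that $\sqrt NL$ is the right bound at all accuracies. In the nonpolyhedral case, the behavior of the path near the optimum is studied in [5, 11], and algebraic degrees are computed in [15].

In this paper we fix a threshold $\tau\ge1$ for $\Psi$, and let each step follow any continuous curve in an affine subspace of dimension $D$. For fixed $D$ and large $N$ we prove the following.

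1. There is one problem, with cones of dimension at most 3, that needs $\Omega(N^{1/(D+1)}L)$ steps for every $\epsilon\le1$. For $D=1$ this matches the bound of [4].
2. For every $d\ge3$ and $\epsilon\le1$, some problem with cones of dimension at most $d$ needs $\Omega(\sqrt N\min\{L,d^{N/50}\})$ steps.
3. On every problem with cones of dimension at most $d$, $O(N^{1/(D+1)}L+d^{5N})$ polynomial arcs of degree $D$ suffice.

Thus a fixed number of additional directions gains only a constant factor in the worst case while $L\le d^{N/50}$, and gains a power of $N$ once $L\ge d^{5N}$. Large-update methods, whose threshold grows with $N$, are not covered.

Several ingredients are borrowed. Chains of squares are familiar from the theory of error bounds [17], and repeated constraints come from [7]. Our two-signal recursion is modelled on that of [1], as analyzed in [9]. The multihomogeneous Bézout theorem was applied to the central path in [6]. The idea that the path is simple outside a few intervals goes back to [19].

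Section 2 collects preliminaries and defines the class of methods. Section 3 constructs the hard problems, and Section 4 analyzes the central path of an arbitrary problem. The iteration bounds are derived in Section 5, and Section 6 contains some remarks. Three technical lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the 2-norm, $\mathcal K_+$ for the interior of $\mathcal K$, and $x^j$ for the $j$-th block of $x$.

## 2 Preliminaries

### 2.1 The cone and the central path

For a single cone, let $Q=\mathrm{diag}(1,-1,\dots,-1)$, $\det x=x^TQx$ and $e=(1;0;\dots;0)$. The eigenvalues of $x$ are $x_1\pm\|x_{2:n}\|$, and their squares add up to $2\|x\|^2$. The Jordan product $x\circ s=(x^Ts;\,x_1s_{2:n}+s_1x_{2:n})$ satisfies $x\circ Qx=(\det x)e$.

The $\mu$-center is the strictly feasible pair with $x^j\circ s^j=\mu e$ for all $j$. Equivalently,
$$s^j=\mu\,Qx^j/\det x^j,\tag{1}$$
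and the same holds with $x$ and $s$ exchanged. We parametrize the central path by $\xi=\log\mu$, and a dot denotes $d/d\xi$. The path is real analytic (see the proof of Lemma A.3).

Let $H(x)$ be the Hessian of $-\frac12\sum_j\log\det x^j$, and put $\|h\|_x^2=h^TH(x)h$. Then $H(e)$ is the identity, and the least eigenvalue of the $j$-th block of $H(x)$ is $\lambda_{\max}(x^j)^{-2}$. If a blockwise linear map $W$ multiplies each determinant by a positive constant and $Wx=e$, then $\|h\|_x=\|Wh\|$.

**Lemma 2.1** *On the central path $\|\dot x\|_x\le\sqrt N$. Moreover, $\|x(\xi)-x(\xi_0)\|_{x(\xi_0)}\le2\sqrt N|\xi-\xi_0|$ whenever the right-hand side is at most $\frac12$. The same holds for $s$.*

**Proof:** By (1), $s=\mu Hx$ and $\dot s=s-\mu H\dot x$. Since $\dot x^T\dot s=0$ and $x^THx=N$, we get $\|\dot x\|_x^2=x^TH\dot x\le\sqrt N\|\dot x\|_x$. Now scale so that $x(\xi_0)=e$. As long as $\|x-e\|\le\frac12$, all eigenvalues of $x$ are below 2, so $\|\dot x\|<2\sqrt N$. Integration gives the second claim. □

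### 2.2 The barrier function

For $x,s\in\mathcal K_+$, let $W$ be the Nesterov-Todd (NT) scaling and $v=Wx/\sqrt\mu=W^{-1}s/\sqrt\mu$. Let $\Psi(v)$ be the sum of the values of $\psi$ at the $2N$ eigenvalues of the blocks of $v$, and put $\Phi(x,s,\mu)=\Psi(v)$.

We use two facts from [4, Lemmas 2.9, 2.10 and 3.9]; see also [16]. First, the number
$$g_j:=(x^j)^Ts^j/\mu$$
is the mean of the two squared eigenvalues of $v^j$. Second, if $W$ is the NT scaling of any interior pair, then for all $x,s\in\mathcal K_+$,
$$\Phi(x,s,\mu)\le\tfrac12\left(\Psi(Wx/\sqrt\mu)+\Psi(W^{-1}s/\sqrt\mu)\right).\tag{2}$$

Fix $\tau\ge1$. Let $\mathcal N_\mu$ be the set of strictly feasible pairs with $\Phi(x,s,\mu)\le\tau$, and put
$$\gamma=16\tau^2,\qquad\delta=\frac1{2q+6}.$$

**Lemma 2.2** *On $\mathcal N_\mu$ one has $\sum_j(g_j-1)^2\le\gamma^2$. In particular $g_j\le2\gamma$, and the sum of any $M\ge4\gamma^2$ of the $g_j$ lies in $[M/2,\,3M/2]$.*

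**Proof:** Let $t$ be an eigenvalue of $v$. If $t\le1$, then $\psi''\ge1$ on $[t,1]$, so $(t^2-1)^2\le8\psi(t)$. On $[1,\infty)$ we have $\psi'(t)\ge1-t^{-1}\ge\frac12(1-t^{-2})$, whence $\psi(t)\ge(t-1)^2/(2t)$. For $t\ge1$ this gives $t\le4\tau$ and $(t^2-1)^2\le8t^3\psi(t)\le512\tau^3\psi(t)$. Therefore
$$\sum_j(g_j-1)^2\le\tfrac12\sum_t(t^2-1)^2\le256\tau^4.$$
The remaining claims follow from the Cauchy-Schwarz inequality. □

**Lemma 2.3** *Let $(x,s)$ be the $\mu$-center, and let $(\tilde x,\tilde s)$ satisfy the linear constraints. If $\|\tilde x-x\|_x\le\delta$ and $\|\tilde s-s\|_s\le\delta$, then $(\tilde x,\tilde s)\in\mathcal N_\mu$.*

**Proof:** Let $W$ be the NT scaling of $(x,s)$. Both $W\tilde x/\sqrt\mu$ and $W^{-1}\tilde s/\sqrt\mu$ have the form $e+h$ with $\|h\|\le\delta$. Their eigenvalues lie within $1/(q+3)$ of 1, so they are positive, and $\psi''\le3(q+2)$ on this range. Hence $\Psi(e+h)\le3(q+2)\delta^2<1$. Now apply (2). □

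By Lemmas 2.1 and 2.3, a chord of the central path over a $\xi$-interval of length at most $\delta/(2\sqrt N)$ lies in a single set $\mathcal N_\mu$. We call such chords *short*.

### 2.3 Methods with $D$ search directions

Let $0<\epsilon\le1$.

**Definition 2.4** *A run is a continuous curve in $\bigcup_{\mu>0}\mathcal N_\mu$ that starts in $\mathcal N_1$ and ends in some $\mathcal N_\mu$ with $N\mu\le\epsilon$. It has $I$ steps of dimension $D$ if it can be cut into $I$ consecutive pieces, each contained in an affine subspace of dimension at most $D$.*

No restriction is placed on how the subspaces, the curves or the values of $\mu$ are chosen. A polynomial arc of degree $D$ is a step of dimension $D$.

Started at $\mu^0=1$, the small-update method of [4] produces a run with $D=1$. Indeed, $\Psi$ is bounded by a constant after each $\mu$-update, and it does not exceed this constant along the subsequent segments [4, Lemma 4.5 and Section 5.2]. That constant plays the role of $\tau$.

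## 3 Two families of hard problems

We describe the problems in the form $(D)$. One variable $t$ is minimized subject to conic constraints with slack $s(y)$, and $x$ is the vector of multipliers. By Lemma A.1, our standing assumptions hold if the constraints are strictly feasible and the level sets of $t$ are bounded. For primal feasible $x$ and arbitrary $y$,
$$x^Ts(y)=c^Tx+t.\tag{3}$$
In both families $y=0$ is feasible, so $c^Tx\ge0$. With Lemma 2.2 this gives, for $N\ge4\gamma^2$,
$$t\le x^Ts\le\tfrac32N\mu\quad\text{on }\mathcal N_\mu.\tag{4}$$

### 3.1 A chain of parabolas

Let $M=N-D$ and consider
$$\min\{u_0:\ u_i^2\le u_{i-1}\ (1\le i\le D),\quad u_D\ge0\ (M\text{ times})\}.\tag{5}$$
The $i$-th parabola is the cone constraint $\|(u_{i-1}-1;\,2u_i)\|\le u_{i-1}+1$. The point with all $u_i=\frac12$ is strictly feasible, and the level sets are bounded.

**Lemma 3.1** *There is a constant $C=C(D,\tau)$ such that, for $N\ge C$, every point of $\mathcal N_\mu$ satisfies*
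$$u_0\ge N\mu/C,\qquad(1-C/N)\,u_0^{2^{-i}}\le u_i\le u_0^{2^{-i}}\quad(0\le i\le D).$$

**Proof:** The upper bound on $u_i$ follows from feasibility. Let $X$ be the sum of the multipliers of the constraints $u_D\ge0$. By Lemma 2.2,
$$Xu_D\ge M\mu/2,\qquad x^Ts\le Xu_D+2\gamma D\mu\le(1+4\gamma D/M)\,Xu_D .$$
The point $u_i'=u_0^{2^{-i}}$ is feasible and has the same objective value. So (3) gives $Xu_D'\le x^Ts$, whence $u_D\ge u_D'/(1+4\gamma D/M)$. Since $u_i\ge u_D^{2^{D-i}}$, the lower bound on $u_i$ follows.

Next apply (3) to the feasible point $u_i''=(4^{2^D}u_0)^{2^{-i}}$, for which $u''_D\ge4u_D$. This yields $4Xu_D\le x^Ts+4^{2^D}u_0$. For large $N$ we have $x^Ts\le2Xu_D$, and hence $4^{2^D}u_0\ge M\mu$. □

### 3.2 An oscillating recursion

Let $\mathcal A\subset\mathbf R$ be a finite nonempty set whose points are at least 4 apart, and let $B_{\mathcal A}=\mathrm{diag}(\exp(a/2):a\in\mathcal A)$. For $u,\tilde u\ge0$ define
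$$F_{\mathcal A}(u,\tilde u)=\max\Big\{\sum_{a\in\mathcal A}w_a:\ \|B_{\mathcal A}w\|\le u,\ \|B_{\mathcal A}^{-1}w\|\le\tilde u\Big\}.$$
This function is nondecreasing and positively homogeneous, and therefore continuous for $u,\tilde u>0$.

**Lemma 3.2** *If $u,\tilde u>0$ and $\sigma=\log(u/\tilde u)$, then*
$$0\le\log\frac{F_{\mathcal A}(u,\tilde u)}{\sqrt{u\tilde u}}+\frac12\,\mathrm{dist}(\sigma,\mathcal A)\le1 .$$

**Proof:** The constraints imply $w_a\le\sqrt{u\tilde u}\,\exp(-|\sigma-a|/2)$. Each of these bounds is attained by a feasible vector with one nonzero entry, which proves the left inequality. The sum of the bounds is at most $2/(1-\exp(-2))<\exp(1)$ times the largest of them, which proves the right one. □

Let $r_1,\dots,r_J$ be positive integers, with $J\ge1$, and put $S=\prod_j2r_j$. Define
$$R_J=5,\qquad R_{j-1}=2r_j(R_j+1).$$
Since $R_{j-1}+2\le2r_j(R_j+2)$, we have $R_0\le7S$.

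Place $2r_j+1$ equally spaced nodes in $[-R_{j-1},R_{j-1}]$, including the end points, and number them from $0$ to $2r_j$. Their spacing is $2R_j+2$. Let $\mathcal A_j$ consist of the odd-numbered nodes and $\tilde{\mathcal A}_j$ of the even-numbered ones. For a constant $t_0>0$, define positive continuous functions of $t>0$ by
$$U_0=t/t_0,\quad\tilde U_0=1,\quad U_j=F_{\mathcal A_j}(U_{j-1},\tilde U_{j-1}),\quad\tilde U_j=F_{\tilde{\mathcal A}_j}(U_{j-1},\tilde U_{j-1}),$$
and put $\sigma_j=\log(U_j/\tilde U_j)$.

**Lemma 3.3** *Suppose that $t$ varies continuously along a curve and that $\sigma_0$ takes both values $\pm R_0$. Then there are $S$ parameter intervals with disjoint interiors, on each of which $\sigma_J$ takes both values $\pm5$.*

**Proof:** By Lemma 3.2, $\sigma_j\ge R_j$ when $\sigma_{j-1}\in\mathcal A_j$, and $\sigma_j\le-R_j$ when $\sigma_{j-1}\in\tilde{\mathcal A}_j$. Consider an interval on which $\sigma_{j-1}$ takes both values $\pm R_{j-1}$. It contains $2r_j$ subintervals with disjoint interiors whose end points are mapped by $\sigma_{j-1}$ to adjacent nodes. On each of them $\sigma_j$ takes both values $\pm R_j$. The lemma follows by induction. □

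### 3.3 Making each oscillation expensive

Let $N$ be large in terms of $\tau$, and put
$$M=\lfloor N/6\rfloor,\qquad k=\big\lfloor\tfrac18\sqrt{M/\gamma}\big\rfloor,\qquad t_0=\tfrac M2\exp(-R_0),\qquad\rho_i=\tfrac14+\tfrac{2i-1}{4k}.$$
Assume that $4J\le M$. The variables are $t$, vectors $w^j$ and $\tilde w^j$ for $1\le j\le J$, and scalars $z_1,\dots,z_k$.

Put $u_0=t/t_0$ and $\tilde u_0=1$. For $j\ge1$, let $u_j$ and $\tilde u_j$ denote the sums of the entries of $w^j$ and $\tilde w^j$. Finally, put $\Sigma=u_J+\tilde u_J$. We minimize $t$ subject to
$$\|B_{\mathcal A_j}w^j\|\le u_{j-1},\quad\|B_{\mathcal A_j}^{-1}w^j\|\le\tilde u_{j-1},\quad\|B_{\tilde{\mathcal A}_j}\tilde w^j\|\le u_{j-1},\quad\|B_{\tilde{\mathcal A}_j}^{-1}\tilde w^j\|\le\tilde u_{j-1}\tag{6}$$
for $1\le j\le J$, and
$$z_i-(u_J-\rho_i\Sigma)\ge0,\qquad z_i+(u_J-\rho_i\Sigma)\ge0\qquad(1\le i\le k),\tag{7}$$
$$t\ge0,\quad u_J\ge0,\quad\tilde u_J\ge0,\quad\Sigma-\tfrac1k\textstyle\sum_iz_i\ge0\qquad(M\text{ times each}).\tag{8}$$
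These are at most $6M$ cone constraints, each of dimension at most $\max_jr_j+2$. We add copies of $t\ge0$ until there are exactly $N$.

The level sets are bounded. To obtain a strictly feasible point, take $t=1$, choose $w^j$ and $\tilde w^j$ successively as small positive vectors, and set $z_i=0.9\,\Sigma$.

**Lemma 3.4** *Every point of $\mathcal N_\mu$ satisfies $t\ge M\mu/2$ and $|\log(u_J/\tilde u_J)-\sigma_J(t)|\le\log22$.*

**Proof:** Let $X_t$ and $X_u$ be the sums of the multipliers in the first and second groups of (8). By Lemma 2.2, both $X_tt$ and $X_uu_J$ are at least $M\mu/2$.

Raising $t$ by one adds an element of $\mathcal K$ to $s$, and by (3) it raises $x^Ts$ by one. Hence $X_t\le1$, which proves the first claim.

By (6) and monotonicity, $u_J\le U_J(t)$. There is a feasible point with the same $t$ that attains both $U_J(t)$ and $\tilde U_J(t)$: take maximizers at every level and $z_i=\Sigma$. So (3), (4) and $N\le7M$ give
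$$X_uU_J(t)\le x^Ts\le11M\mu\le22X_uu_J .$$
Thus $U_J/22\le u_J\le U_J$. The same argument applies to $\tilde u_J$. □

**Lemma 3.5** *For $l=0,\dots,k$, choose a point of $\bigcup_\mu\mathcal N_\mu$ with $u_J/\Sigma=\frac14+\frac l{2k}$. The $x$-parts of these $k+1$ points are linearly independent.*

**Proof:** Let $x_i^+$ and $x_i^-$ be the multipliers of the first and second constraint in (7). Let $k\nu$ be the sum of the multipliers in the last group of (8). The coefficient of $z_i$ in (3) vanishes, so $x_i^++x_i^-=\nu$. Put $x_0^+=\nu$ and $x_{k+1}^+=0$, and consider the linear functions
$$f_i(x)=x_i^+-x_{i+1}^+,\qquad0\le i\le k.$$
We show that their values at the $k+1$ points form a strictly diagonally dominant matrix.

Fix the $l$-th point, and let it belong to $\mathcal N_\mu$. Since all $z_i\ge0$, Lemma 2.2 gives $k\nu\Sigma\ge M\mu/2$. Hence
$$\eta:=\frac{2k\mu}{\nu\Sigma}\le\frac{4k^2}M\le\frac1{16\gamma}.$$
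For $1\le i\le k$, put $\eta_i=\eta/|2l-2i+1|$. Then $\sum_i\eta_i^2\le3\eta^2$.

The two slacks in (7) differ by $2|u_J-\rho_i\Sigma|=\mu/(\nu\eta_i)$, and the first is the smaller one exactly when $i\le l$. Write $\nu\phi_i$ for the multiplier of the larger slack, so that the other multiplier is $\nu(1-\phi_i)$. Let $g_i'$ and $g_i''$ be the values of $g$ for the larger and the smaller slack. Computing the difference of the slacks gives
$$\frac{g_i'}{\phi_i}-\frac{g_i''}{1-\phi_i}=\frac1{\eta_i},\qquad\text{that is,}\qquad\phi_i=\eta_i\Big(g_i'-\frac{g_i''\phi_i}{1-\phi_i}\Big).$$
It follows that $\phi_i\le2\gamma\eta_i\le\frac12$, and then that $|\phi_i-\eta_i|\le\eta_i|g_i'-1|+8\gamma^2\eta_i^2$. By Lemma 2.2 and the Cauchy-Schwarz inequality,
$$\sum_i|\phi_i-\eta_i|\le2\gamma\eta+24\gamma^2\eta^2<\tfrac14 .$$

Set $E_0=E_{k+1}=0$, $E_i=-\phi_i$ for $1\le i\le l$, and $E_i=\phi_i$ for $l<i\le k$. Then $f_l/\nu=1+E_l-E_{l+1}$, and $f_i/\nu=E_i-E_{i+1}$ for $i\ne l$.

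The numbers $\eta_i$ increase up to $i=l$ and decrease from $i=l+1$ on. So if every $\phi_i$ is replaced by $\eta_i$, the sequence $E$ has total variation at most $4\eta$. Consequently
$$\sum_{i=0}^k|E_i-E_{i+1}|<4\eta+\tfrac12<1,$$
which is the required dominance. □

## 4 Analysis of the central path

In this section the problem is arbitrary, with $N\ge2$ and all $n_j\le d$.

### 4.1 The velocity of a block

Consider an interior point $x$ of one cone. A block of dimension 1 is padded with a zero coordinate. Put
$$a=x_1+x_2,\qquad w=x_{3:n_j}/a,\qquad\ell=\sqrt{\det x}/a .$$
Here $(w,\ell)$ are the half-space coordinates of hyperbolic geometry. We have
$$(x_1+x_2;\ x_{3:n_j};\ x_1-x_2)=a\,(1;\ w;\ w^Tw+\ell^2).\tag{9}$$
Given a point $x_0$ with coordinates $(a_0,w_0,\ell_0)$, consider the map
$$(a,w,\ell)\mapsto\big(a/a_0,\ (w-w_0)/\ell_0,\ \ell/\ell_0\big).\tag{10}$$
By (9) it is linear in $x$. It multiplies $\det x$ by a positive constant and sends $x_0$ to $e$.

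We define the *velocity* of a block of the central path by
$$\alpha=\dot a/a,\qquad\beta=\dot\ell/\ell,\qquad\omega=\dot w/\ell .$$
The maps (10) leave the velocity unchanged. Differentiating (9) at $e$ therefore gives
$$\|\dot x\|_x^2=(\alpha+\beta)^2+\beta^2+\|\omega\|^2$$
for each block. By Lemma 2.1, $\sum_j\|\omega^j\|^2\le N$, and every component of the velocity is at most $2\sqrt N$ in absolute value. The same definitions and bounds apply to $s$.

**Lemma 4.1** *The total variations over $\xi\in\mathbf R$ of all velocity components of $x$ and $s$ add up to at most $V:=32\,dN^{3/2}(8d^2)^N$.*

**Proof:** At most $2dN$ components are nonconstant. Within a block,
$$\alpha=\frac{\dot a}a,\qquad\beta=\frac{x^TQ\dot x}{\det x}-\frac{\dot a}a,\qquad\omega_i^2=\frac{(a\dot x_{i+2}-\dot ax_{i+2})^2}{a^2\det x}.$$
So the points where a nonconstant component takes a given value are zeros of a polynomial of degree at most 4 in $(x,\dot x)$, and this polynomial does not vanish identically on the path. By Lemma A.3 there are at most $4(8d^2)^N$ such points.

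The total variation of a continuous function is the integral, over its values, of the number of preimages. Here the values lie in an interval of length $4\sqrt N$, and the bound follows. □

### 4.2 Interpolation on quiet windows

A *window* is a $\xi$-interval of length $\Lambda=\log(4N)$. For $0<\eta\le1$, we call it *$\eta$-quiet* if the total variations over it of all velocity components add up to at most $\eta$.

**Lemma 4.2** *On any window, the mean values of $\alpha$ and $\beta$ in each block satisfy $|\bar\alpha|\le2$ and $|\bar\beta|\le4$.*

**Proof:** Let $(x,s,\mu)$ and $(x',s',\mu')$ be the two ends of the window, in either order. From $(x-x')^T(s-s')=0$ we get $(s^j)^Tx'^j\le N(\mu+\mu')$.

Apply the map (10) that sends $x^j$ to $e$. By (1), the image of $x'^j$ has first coordinate
$$\frac{(x^j)^TQx'^j}{\det x^j}=\frac{(s^j)^Tx'^j}\mu\le2N\exp(\Lambda).$$
On the cone, $a$ and $a\ell=\sqrt{\det x}$ are at most twice the first coordinate. Hence $a'/a$ and $a'\ell'/(a\ell)$ are at most $\exp(2\Lambda)$. Using both orders of the ends, we obtain $|\bar\alpha|\le2$ and $|\bar\alpha+\bar\beta|\le2$. The argument for $s$ is the same. □

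**Lemma 4.3** *Let $1\le D\le\log_2N$, and take a subinterval of length at most $h\le1$ of an $\eta$-quiet window. Let $(\tilde x,\tilde s)$ be the polynomial of degree at most $D$ in $\xi$ that interpolates the central path at $D+1$ equally spaced nodes, including the end points. Then, throughout the subinterval,*
$$\max\{\|\tilde x-x\|_x,\ \|\tilde s-s\|_s\}\le C_0\big(Nh^{D+1}+N^{5/2}\eta\big),$$
*where $C_0\ge1$ is an absolute constant.*

**Proof:** We treat $x$. All implied constants are absolute.

Fix $\xi_0$ in the subinterval, and apply in each block the map (10) that sends $x^j(\xi_0)$ to $e$. These maps commute with interpolation, and they turn the local norm at $x(\xi_0)$ into the 2-norm. With $\zeta=\xi-\xi_0$, each block now satisfies
$$a=\exp\int_0^\zeta\alpha,\qquad\ell=\exp\int_0^\zeta\beta,\qquad w=\int_0^\zeta\ell\,\omega .$$
Replace the velocity by its mean over the window, so that
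$$\hat a=\exp(\bar\alpha\zeta),\qquad\hat\ell=\exp(\bar\beta\zeta),\qquad\hat w=\bar\omega\int_0^\zeta\hat\ell .$$
Let $\hat x(\zeta)$ be the curve obtained from these functions by (9).

On the subinterval, Lemma 4.2 and quietness show that $a,\hat a,\ell,\hat\ell$ are $O(1)$, and that $a-\hat a$ and $\ell-\hat\ell$ are $O(\eta)$. Likewise $w$ and $\hat w$ are $O(\sqrt N)$, and $w-\hat w$ is $O(\sqrt N\eta)$. By (9), each block of $x-\hat x$ is $O(N\eta)$, so $\|x-\hat x\|=O(N^{3/2}\eta)$.

The function $\hat x$ is entire. On the complex disc $|\zeta|\le2$, its $j$-th block is $O(1+\|\bar\omega^j\|^2)$. Since $\sum_j\|\bar\omega^j\|^2\le N$, we have $\|\hat x\|=O(N)$ on this disc. By Cauchy's estimate, the Taylor polynomial $T$ of degree $D$ of $\hat x$ at $\zeta=0$ satisfies
$$\|x-T\|=O\big(N(h/2)^{D+1}+N^{3/2}\eta\big)$$
on the subinterval.

Interpolation reproduces $T$. For equally spaced nodes, the $i$-th Lagrange polynomial is bounded by $\binom Di$ on the subinterval. So the interpolation error at $\xi_0$ is at most $1+2^D$ times the last bound. Since $2^D\le N$, the lemma follows. □

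## 5 Iteration bounds

### 5.1 Lower bounds

**Theorem 5.1** *Fix $D\ge1$ and $\tau\ge1$, and let $N$ be sufficiently large. For every $0<\epsilon\le1$, every run on problem (5) needs $\Omega(N^{1/(D+1)}L)$ steps of dimension $D$. The constants depend only on $D$ and $\tau$.*

**Proof:** By Lemma 3.1 and (4), the run starts with $u_0\ge N/C$ and ends with $u_0\le\frac32\epsilon$. So $\log u_0$ decreases by at least $L-O(1)\ge L/2$.

The vector $(u_0,\dots,u_D)$ is an affine function of $s$. During one step it therefore satisfies a nontrivial relation $\sum_{i=0}^Dk_iu_i+k_{D+1}=0$. Put $a_i=2^{-i}$ for $i\le D$ and $a_{D+1}=0$, and let $\theta$ be the constant of Lemma A.2.

Suppose that $\log u_0$ covers an interval $[\sigma,\sigma+h]$ during the step, with $0<h\le\theta$. Scale the relation so that $\sum_i|k_i|\exp(a_i\sigma)=1$. Then Lemma 3.1 gives
$$\sum_{i=0}^{D+1}k_i\exp(a_i\sigma)\exp(a_i\zeta)=O(1/N),\qquad0\le\zeta\le h .$$
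By Lemma A.2, $\theta h^{D+1}=O(1/N)$. For large $N$ this excludes $h=\theta$. Hence one step changes $\log u_0$ by $O(N^{-1/(D+1)})$, and the theorem follows. □

**Theorem 5.2** *Fix $\tau\ge1$ and let $N$ be sufficiently large. For every $d\ge3$ and $0<\epsilon\le1$, there is a problem with $N$ cones of dimension at most $d$ on which every run needs*
$$\Omega\Big(\frac{\sqrt N}D\,\min\{L,\ d^{N/50}\}\Big)$$
*steps of dimension $D$, for each $D\le\sqrt N/(200\tau)$. The constants depend only on $\tau$.*

**Proof:** We use the problem of Section 3.3 with $J\le\lfloor M/4\rfloor$ and all $r_j\le d-2$. The possible values of $S$ range from 2 to $(2d-4)^{\lfloor M/4\rfloor}$, which is at least $d^{N/50}$ for $N\ge600$. Any value but the largest can be increased by a factor of at most 2, by raising some $r_j$ by one or by adding a level with $r_j=1$. Since $L\ge\log N$ is large, we can choose the parameters so that
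$$\tfrac12\min\{L/28,\ d^{N/50}\}\le S\le L/28 .$$

By Lemma 3.4, a run starts with $t\ge M/2=t_0\exp(R_0)$. Since $2R_0\le14S\le L/2$, inequality (4) shows that it ends with
$$t\le\tfrac32\epsilon\le\tfrac M2\sqrt{\epsilon/N}\le t_0\exp(-R_0).$$
So Lemma 3.3 provides $S$ intervals with disjoint interiors. By Lemma 3.4 and $\exp(5)>66$, the ratio $u_J/\Sigma$ takes every value in $[\frac14,\frac34]$ on each of them. By Lemma 3.5, the run passes through $k+1$ affinely independent points on each.

Consecutive steps share a point, so $I'$ consecutive steps span an affine subspace of dimension at most $I'D$. The interior of each interval thus contains at least $k/D-1$ end points of steps. For large $N$ our assumption implies $D\le k/2$, so the run has at least $Sk/(2D)$ steps. □

### 5.2 Upper bound

**Theorem 5.3** *Let $N\ge2$, $d\ge3$, $D\ge1$, $\tau\ge1$ and $0<\epsilon\le1$. Every problem with $N$ cones of dimension at most $d$ that satisfies the IPC has a run consisting of*
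$$O\big(\min\{\sqrt NL,\ N^{1/(D+1)}L+d^{5N}\}\big)$$
*polynomial arcs of degree at most $D$. The constant depends only on $q$.*

**Proof:** Short chords give the bound $O(\sqrt NL)$. For the other bound we may assume $D\le\log_2N$, because $N^{1/(D+1)}\le2$ already holds for $D=\lfloor\log_2N\rfloor$. Put
$$h=\Big(\frac\delta{2C_0N}\Big)^{1/(D+1)},\qquad\eta=\frac\delta{2C_0N^{5/2}} .$$
Starting from $\xi=0$, cover $[-L,0]$ by consecutive windows. Since $\Lambda\le3L$, their total length is at most $4L$.

Cut each $\eta$-quiet window into $\lceil\Lambda/h\rceil$ equal parts, and interpolate on each part as in Lemma 4.3. Every point of an interpolant is an affine combination of central points, so it satisfies the linear constraints. By Lemmas 4.3 and 2.3, the point with parameter $\xi$ lies in $\mathcal N_{\exp\xi}$. The quiet windows use $O(L/h)=O(N^{1/(D+1)}L)$ arcs in total.

By Lemma 4.1 there are at most $V/\eta$ other windows. Each is crossed by $O(\sqrt N\Lambda)$ short chords. Together they use $O(N^5d\,(8d^2)^N)$ arcs, which is $O(d^{5N})$ since $d\ge3$.

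Every arc begins and ends on the central path, so the arcs join up to form a run. □

### 5.3 The worst-case number of steps

Let $I_D(N,d,\epsilon)$ be the least number of steps of dimension $D$ in a run, maximized over all problems with $N$ cones of dimension at most $d$ that satisfy the IPC. Theorems 5.1–5.3 combine as follows.

**Corollary 5.4** *Fix the kernel, $\tau\ge1$ and $D\ge1$. There is a constant $C$ such that, for all $N\ge C$, $d\ge3$ and $0<\epsilon\le1$,*
$$\frac1C\Big(N^{\frac1{D+1}}L+\min\{\sqrt NL,\,d^{N/50}\}\Big)\le I_D(N,d,\epsilon)\le C\Big(N^{\frac1{D+1}}L+\min\{\sqrt NL,\,d^{5N}\}\Big).$$

## 6 Conclusions and remarks

Among methods that keep the barrier function bounded and use a fixed number of directions per step, the small-update bound of [4] is the best dimension-free bound at every accuracy. The lower bounds use the kernel only through Lemma 2.2. They therefore hold for any proximity measure that bounds $\sum_j(g_j-1)^2$, and they do not depend on the symmetrization scheme.

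If the dimensions are allowed to enter, the bound can be improved for $D\ge2$. As $\epsilon\to0$, the worst-case number of steps per unit of $L$ has exact order $N^{1/(D+1)}$. With arcs of degree $\lfloor\log_2N\rfloor$ it is bounded independently of $N$.

Some questions remain. The arcs of Theorem 5.3 interpolate the exact central path, and we have not shown how to compute them with a bounded number of factorizations each. The exponents $N/50$ and $5N$ have not been optimized. Finally, the problems in Theorem 5.2 have real data, and we make no claim about their bit size.

## A Some technical lemmas

**Lemma A.1** *If $(D)$ is strictly feasible and its level sets in $y$ are bounded, then $A$ has full row rank and $(P)$ is strictly feasible.*

**Proof:** By boundedness, no $y\ne0$ satisfies both $-A^Ty\in\mathcal K$ and $b^Ty\ge0$. In particular $A^T$ is injective, so $A\mathcal K_+$ is an open convex cone. If $b$ were outside this cone, a separating hyperplane would provide such a $y$. □

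**Lemma A.2** *Let $a_0,\dots,a_{D+1}$ be distinct real numbers. There is $\theta\in(0,1]$ such that every function $f(\zeta)=\sum_if_i\exp(a_i\zeta)$ with $\sum_i|f_i|=1$ satisfies $\max_{[0,h]}|f|\ge\theta h^{D+1}$ for $0<h\le\theta$.*

**Proof:** The Vandermonde matrix of the $a_i$ is nonsingular, so $\max_{0\le r\le D+1}|f^{(r)}(0)|$ is bounded below by a positive constant. Let $T$ be the Taylor polynomial of $f$ at 0 of degree $D+1$. For $h\le1$, the polynomial $z\mapsto T(hz)$ has a coefficient of size $\Omega(h^{D+1})$. By equivalence of norms, $\max_{[0,h]}|T|=\Omega(h^{D+1})$. The remainder $f-T$ is $O(h^{D+2})$ on $[0,h]$, which proves the lemma. □

We need the multihomogeneous Bézout theorem [13]. Consider a square polynomial system whose unknowns are split into groups of sizes $m_1,\dots,m_r$, and suppose that equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_jh_j^{m_j}$ in $\prod_i\sum_jd_{ij}h_j$.

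**Lemma A.3** *Let $P(x,s,\dot x,\dot s)$ be a polynomial of degree at most 4 that does not vanish identically on the central path. If all $n_j\le d$, then $P$ has at most $4(8d^2)^N$ zeros on the path.*

**Proof:** Let $(x,s)$ range over the complex $n$-dimensional affine space defined by the linear constraints, and let $(\dot x,\dot s)$ range over its direction space. Together with $\mu$, these form one group of $2n+1$ unknowns. Add scalar unknowns $\kappa_j$ and $\kappa_j'$ for $1\le j\le N$, each in a group of its own. Consider the equation $P=0$ together with
$$\begin{aligned}s^j&=\kappa_jQx^j,&\dot s^j&=\kappa_jQ\dot x^j+\kappa_j'Qx^j,\\(x^j)^Ts^j&=\mu,&\quad(\dot x^j)^Ts^j+(x^j)^T\dot s^j&=\mu,\end{aligned}\qquad1\le j\le N.\tag{11}$$
This system is square, and its Bézout number is at most
$$4\cdot4^N\prod_jn_j(2n_j-1)\le4(8d^2)^N.$$
By (1), each zero of $P$ on the path gives a solution. It remains to show that these solutions are isolated.

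By the identity $x\circ Qx=(\det x)e$ and its polarization, (11) implies
$$x^j\circ s^j=\mu e,\qquad\dot x^j\circ s^j+x^j\circ\dot s^j=\mu e.\tag{12}$$
Let $L_x$ and $L_s$ be the matrices of blockwise Jordan multiplication by $x$ and $s$. At a central point they are positive definite. They also commute, since $s^j$ is a linear combination of $x^j$ and $e$. Hence $AL_s^{-1}L_xA^T$ is positive definite, and the Newton system of the centering equations is nonsingular.

By the implicit function theorem, the first equations in (12) determine $(x,s)$ locally as a holomorphic function of $\mu$. The second equations then force $(\dot x,\dot s)=\mu\,\frac d{d\mu}(x,s)$. Since $x^j\ne0$, (11) also determines $\kappa_j$ and $\kappa_j'$.

So near a central point, the solutions of (11) form the holomorphic continuation of the path. On this continuation $P$ is a holomorphic function of $\mu$. It is not identically zero, by the assumption and the identity theorem, so its zeros are isolated. □
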